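\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newenvironment{again}[1]{\par\bigskip\noindent\textbf{#1.}\itshape}{\par}

\newcommand{\U}{\mathcal{U}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Rst}{\mathit{Rst}}
\newcommand{\High}{\textup{\textsc{High}}}
\newcommand{\Low}{\textup{\textsc{Low}}}

\title{The Complexity of Decomposing an\\ Approximate Causal Abstraction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An approximate abstraction between causal models can sometimes be made exact by changing the equations of one of the two models. Beckers, Eberhardt, and Halpern (2019) showed that deciding whether this is possible is in NP, at either level. Here we settle the complexity of both problems. The high-level problem is solvable in polynomial time, even if we ask for the closest exact model. The low-level problem is NP-complete, and for constructive abstraction functions it obeys a dichotomy. For every finite set of maps used to aggregate variables, either a solution always exists and can be found in polynomial time, or the problem is NP-complete and, under the Exponential Time Hypothesis, has optimal running time $2^{\Theta(n\log n)}$ in the number $n$ of low-level variables. Finally, we show that in the constructive case we can always satisfy all but $O(\log m)$ of the high-level equations under each of the $m$ allowed interventions. This bound is tight for every set of maps on the hard side of the dichotomy.
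\end{abstract}

\section{INTRODUCTION}

A high-level causal model rarely agrees exactly with the detailed model that it summarizes. There are two natural ways to account for the disagreement. Perhaps the high-level variables are the right ones, and only their equations are slightly off. Or perhaps the high-level model is an exact summary of an idealized version of the low-level system. In both cases, the relation between the models splits into an exact abstraction and a change of equations. A modeler would like to know whether such a split exists, and to find it if it does.

The question was made precise by \citet*{BEH19} (BEH from now on), using the notion of abstraction developed by \citet{Rub17} and \citet{BH19}. BEH showed that both versions of the question are in NP, and gave no lower bound. They also stated that a suitable low-level model always exists if the abstraction function is \emph{constructive}, that is, if each high-level variable aggregates its own block of low-level variables. \citet{FZ26} recently refuted this statement with a block aggregated by exclusive or, and recovered it under a restriction on the allowed interventions. As far as we know, the complexity of the two problems has remained open, as has the question of which ways of aggregating variables cause trouble.

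To see what is at stake, consider a toy version of the climate example that BEH take from \citet{CBPE16}. Sea surface temperature anomalies $X_1$ and $X_2$ are measured at two sites, on a scale from $-2$ to $2$. One modeler records only whether $X_1+X_2$ is positive, which she calls El Ni\~no. Another records the sign of $X_1+X_2$, and so distinguishes El Ni\~no, a normal year, and La Ni\~na. The two summaries look much alike. Yet we shall see that every high-level model whose variables are all of the first kind is the exact abstraction of some low-level model, while for variables of the second kind it is NP-complete to decide whether this is so.

Our main contribution is a dichotomy (Theorem~\ref{thm:main}) showing that these are the only two possibilities, for arbitrary aggregation maps on finite ranges, together with a condition on single maps that says which one holds. On the hard side, we give upper and lower bounds on the running time that match under the Exponential Time Hypothesis, and we determine, up to a constant factor, how many high-level equations may have to be given up (Theorem~\ref{thm:defect}). For the high-level problem, we improve the bound of BEH from nondeterministic to deterministic polynomial time (Theorem~\ref{thm:high}).

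\section{PRELIMINARIES}

We work with the deterministic models of BEH, in slightly lighter notation.

\begin{definition}
A \emph{causal model} $M$ consists of finite sets $\U$ and $\V$ of exogenous and endogenous variables, a finite nonempty range $\R(X)$ for each variable $X$, an equation $F_X$ for each $X\in\V$, and a nonempty set $\I$ of allowed interventions. A \emph{context} is a setting of $\U$, a \emph{state} is a setting of $\V$, and an \emph{intervention} is a setting of some subset of $\V$. All models are \emph{recursive}: there is a linear order on $\V$ such that $F_X$ computes the value of $X$ from the context and the variables before $X$. Two models are \emph{similar} if they differ at most in their equations.
\end{definition}

Similar models may use different orders.\footnote{BEH also consider orders that vary with the context. Theorems~\ref{thm:high}, \ref{thm:alg}, \ref{thm:main}, and~\ref{thm:defect} hold under that convention too. The algorithms then look for an order in each context separately, and the lower bounds use only one context.} We assume that every endogenous variable has at least two values. We write $\R(\vec X)$ for the set of settings of $\vec X$. Given a context $u$ and an intervention $i$, the state $M(u,i)$ is obtained by giving the variables set by $i$ their assigned values and solving the other equations in order. Two standard facts follow by induction on the order.
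\begin{enumerate}
\item[F1.] If $i'$ extends $i$ and $M(u,i)$ extends $i'$, then $M(u,i')=M(u,i)$.
\item[F2.] If $i$ and $i'$ have the same restriction to an initial segment of the order, then $M(u,i)$ and $M(u,i')$ agree on that segment.
\end{enumerate}

\subsection{Abstraction}

Let $M_L$ and $M_H$ be causal models, and let $\tau:\R(\V_L)\to\R(\V_H)$. Write $\Rst(i)$ for the set of states that extend $i$. Following \citet{BH19}, we put $\omega_\tau(i)=j$ if $\tau(\Rst(i))=\Rst(j)$, and let $\I_L^\tau$ be the set of low-level interventions $i$ for which there is such a $j$.

\begin{definition}
The models $M_L$ and $M_H$ are \emph{$\tau$-consistent} if $\tau$ is surjective, $\I_L\subseteq\I_L^\tau$, $\I_H=\omega_\tau(\I_L)$, and $M_L$ has at least as many contexts as $M_H$. In that case, $M_H$ is a \emph{$\tau$-abstraction} of $M_L$ if there is a surjection $\tau_\U$ from low-level to high-level contexts such that
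\begin{equation}\label{eq:abs}
\tau(M_L(u,i))=M_H(\tau_\U(u),\omega_\tau(i))\qquad\text{for all $u\in\R(\U_L)$ and $i\in\I_L$.}
\end{equation}
Given a metric $d$ on high-level states, $M_H$ is a \emph{$\tau$-$\alpha$ approximate abstraction} of $M_L$ if, for some surjection $\tau_\U$, the two sides of (\ref{eq:abs}) are always within distance $\alpha$. For $M_H'$ similar to $M_H$, we write $d_{\max}(M_H,M_H')$ for the largest value of $d(M_H(h,j),M_H'(h,j))$ over contexts $h$ and $j\in\I_H$.
\end{definition}

\begin{definition}
A \emph{block map} is a surjection $g:\R(\vec Z)\to E$, where $\vec Z$ is a set of endogenous variables and $|E|\ge2$. The function $\tau$ is \emph{constructive} if there are disjoint \emph{blocks} $\vec Z_Y\subseteq\V_L$ and block maps $\tau_Y:\R(\vec Z_Y)\to\R(Y)$, for $Y\in\V_H$, such that $\tau$ computes each $Y$ by applying $\tau_Y$ to $\vec Z_Y$. Low-level variables that lie in no block are \emph{ignored}.
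\end{definition}

Call an intervention $\rho$ on $\vec Z$ \emph{forcing} for $g$ if $g$ is constant on the settings of $\vec Z$ that extend $\rho$, and \emph{neutral} if $g$ takes every value in $E$ on them. Write $i_Y$ for the restriction of $i$ to $\vec Z_Y$. For constructive $\tau$, the set $\tau(\Rst(i))$ is a product with one factor per block. Hence $i\in\I_L^\tau$ iff each $i_Y$ is forcing or neutral, and then $\omega_\tau(i)$ sets exactly those $Y$ for which $i_Y$ is forcing.

\subsection{The two decomposition problems}

\begin{definition}
An \emph{instance} consists of $\tau$ and a pair of $\tau$-consistent models $M_L$ and $M_H$. The problem \High{} asks whether some model $M_H'$ similar to $M_H$ is a $\tau$-abstraction of $M_L$. The problem \Low{} asks whether $M_H$ is a $\tau$-abstraction of some model $M_L'$ similar to $M_L$. We call such an $M_L'$ an \emph{implementation} of $M_H$.
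\end{definition}

In every instance, $M_H$ is a $\tau$-$\alpha$ approximate abstraction of $M_L$ for some $\alpha$. So these are the two problems in Theorem~5.5 of BEH (we use the numbering of their full version).

BEH measure time in terms of $|\I_L|\times|\R(\U_L)|$. Accordingly, we assume that the input lists the variables, their ranges, the contexts, and the allowed interventions with their images under $\omega_\tau$. The equations, $\tau$, and (when needed) a rational-valued metric $d$ are given by circuits or tables. Like BEH, we take $\tau$-consistency as given. Throughout, $s$ is the length of the input, $n=|\V_L|$, and $N=|\R(\V_L)|$. The \emph{Exponential Time Hypothesis} (ETH) of \citet{IP01} implies that 3-SAT on $\nu$ variables cannot be solved in time $2^{o(\nu)}$.

\section{DECOMPOSITION FOR ARBITRARY ABSTRACTION FUNCTIONS}

For \High, BEH guess a map $\tau_\U$ and an ordering of the variables. It turns out that neither has to be guessed. We start with the ordering.

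An \emph{outcome table} $t$ assigns to each context $u$ and each $i\in\I$ a state $t(u,i)$ that extends $i$. Say that $X$ is \emph{determined by} $A\subseteq\V\setminus\{X\}$ if, for all $u$ and all $i,i'\in\I$ that do not set $X$, the states $t(u,i)$ and $t(u,i')$ agree on $X$ whenever they agree on $A$. The first part of the next lemma is in the spirit of the axiomatizations of recursive models by \citet{GP98} and \citet{Hal00}. What we need is the second part.\footnote{All proofs are in the appendix.}

\begin{lemma}\label{lem:table}
There is a model $M$ with $M(u,i)=t(u,i)$ for all $u$ and $i\in\I$ iff the variables can be ordered so that each is determined by its predecessors. This can be decided, and $M$ constructed, in polynomial time.
\end{lemma}

At the high level, the outcome table is dictated by $M_L$, up to the choice of $\tau_\U$. Making the best choice of $\tau_\U$ is a matching problem.

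\begin{theorem}\label{thm:high}
\High{} is solvable in deterministic polynomial time. If the answer is yes, then a solution $M_H'$ that minimizes $d_{\max}(M_H,M_H')$ can be found in polynomial time.
\end{theorem}

In particular, we can decide efficiently whether a $\tau$-$\alpha$ approximate abstraction is an exact abstraction followed by an approximation with the \emph{same} error bound $\alpha$.

At the low level, $M_H$ dictates only the image of the outcome table under $\tau$. Guessing the table and applying Lemma~\ref{lem:table} recovers the result of BEH that \Low{} is in NP. Trying all tables takes time exponential in $|\I_L|$, which may itself be exponential in $n$. We can do much better.

\begin{theorem}\label{thm:alg}
\Low{} is solvable in deterministic time $n!\,2^n N s^{O(1)}$.
\end{theorem}

The factor $n!$ comes from trying all orders. In view of Lemma~\ref{lem:table}, one might hope to avoid it. The next section shows that, under ETH, it cannot be replaced by $2^{o(n\log n)}$.

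\section{DECOMPOSITION FOR CONSTRUCTIVE ABSTRACTION FUNCTIONS}

A neutral intervention is invisible at the high level. So the variables of a block that it leaves free must compensate for it, and still produce the value that $M_H$ calls for. They must do this in a fixed order, without seeing what has been done to later variables. The following definition isolates this requirement.

\begin{definition}
Let $g:\R(\vec Z)\to E$ be a block map. A \emph{task} is a pair $(y,\rho)$, where $y\in E$ is the \emph{target} and $\rho$ is neutral. A \emph{controller} is a recursive model $K$ whose endogenous variables are $\vec Z$ and whose contexts are the elements of $E$; it uses one order for all targets. The controller \emph{solves} $(y,\rho)$ if $g(K(y,\rho))=y$. The map $g$ is \emph{steerable} if a single controller solves all tasks.
\end{definition}

There are finitely many controllers, so steerability can be checked from $g$ alone.

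\begin{example}
The first climate summary is steerable. The controller sets both anomalies to $2$ if the target is El Ni\~no, and to $-2$ otherwise. By monotonicity, it reaches the target whenever the intervention leaves that possible.

The second summary is not steerable. By symmetry, suppose that $X_1$ comes first. Both $X_2\gets0$ and $X_2\gets1$ are neutral. If the target is a normal year, then the former requires $X_1=0$ and the latter requires $X_1=-1$. But $X_1$ cannot depend on $X_2$.

Exclusive or fails for the same reason. On the other hand, injective maps and exact sums of finitely many numerical values are steerable, since for them only the empty intervention is neutral.
\end{example}

For two-valued maps, steerability amounts to a sequential form of monotonicity.

\begin{proposition}\label{pro:two}
If $|E|=2$, then $g$ is steerable iff $\vec Z$ can be ordered as $X_1,\dots,X_r$ so that the following holds. For every $k$, every setting $x$ of $X_1,\dots,X_{k-1}$, and every $y\in E$, there is a value $a$ of $X_k$ such that $g(x,b,z)=y$ implies $g(x,a,z)=y$, for all values $b$ of $X_k$ and settings $z$ of $X_{k+1},\dots,X_r$.
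\end{proposition}

Controllers can be assembled into an implementation. Say that a task $(y,\rho)$ for $\tau_Y$ \emph{occurs} in an instance if $y$ is in the image of the high-level equation $F_Y$ and $\rho=i_Y$ for some $i\in\I_L$.

\begin{proposition}\label{pro:local}
Let $\tau$ be constructive. If for each $Y\in\V_H$ there is a controller that solves all the tasks for $\tau_Y$ that occur, then $M_H$ has an implementation. If $\I_L=\I_L^\tau$, then the converse also holds.
\end{proposition}

In our terms, the restriction under which \citet{FZ26} recover Theorem~5.6 of BEH is that every neutral $i_Y$ is empty. A controller can then output any preimage of its target, which is the construction that BEH proposed. So that result is a special case of Proposition~\ref{pro:local}.

For general $\I_L$, the blocks cannot be considered one at a time. A block may be able to infer, from the variables before it, which intervention it is facing. Our main theorem shows that this makes the problem hard as soon as there is \emph{any} map that is not steerable. Given a set $\Gamma$ of block maps, a \emph{$\Gamma$-instance} is one where $\tau$ is constructive, is specified by its blocks and block maps, and uses only maps from $\Gamma$ (up to renaming variables). Let $\Low(\Gamma)$ be the restriction of \Low{} to $\Gamma$-instances.

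\begin{theorem}\label{thm:main}
Let $\Gamma$ be a finite set of block maps.
\begin{enumerate}
\item[(a)] If every map in $\Gamma$ is steerable, then every $\Gamma$-instance has an implementation, and one can be found in polynomial time.
\item[(b)] Otherwise, $\Low(\Gamma)$ is NP-complete. It is solvable in time $2^{O(n\log n)}s^{O(1)}$ but, unless ETH fails, not in time $2^{o(n\log n)}s^{O(1)}$.
\end{enumerate}
The lower bounds in (b) hold even if each model has one context, no variable is ignored, each high-level equation is a constant or copies one variable, and $M_H$ is a $\tau$-$1$ approximate abstraction of $M_L$ in the Hamming metric.
\end{theorem}

Thus it does not help to know that the given models never disagree about more than one high-level variable. The statement is modeled on the dichotomy of \citet{Sch78} for satisfiability, although the proof is unrelated. The idea is to take a minimal set of tasks that no controller solves. A block can handle this set if it is told whether it is facing one particular task or one of the others. We arrange that, for the block selected by some auxiliary variables, this bit of information can come only from a designated second block. Choosing an implementation then amounts to choosing an order that satisfies given disjunctions of precedence constraints.

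If $\tau$ is written out in full, the complexity is rather unusual.

\begin{corollary}\label{cor:table}
If $\tau$ is given by its complete table of $N$ entries, then \Low{} is solvable in time $s^{O(\log\log s)}$. Unless ETH fails, it is not solvable in time $s^{o(\log\log s)}$, and it is not NP-hard.
\end{corollary}

\section{NEARLY EXACT IMPLEMENTATIONS}

If there is no implementation, we can ask how much of $M_H$ has to be given up.

\begin{definition}
Let $M_L'$ be similar to $M_L$, and let $\tau_\U$ be a surjection. A \emph{violation} at $(u,i)$ is a variable $Y\in\V_H$, not set by $\omega_\tau(i)$, whose equation in $M_H$ fails in context $\tau_\U(u)$ and state $\tau(M_L'(u,i))$. The \emph{defect} of an instance is the least $\delta$ such that, for some $M_L'$ and $\tau_\U$, there are at most $\delta$ violations at each $(u,i)\in\R(\U_L)\times\I_L$.
\end{definition}

The defect is $0$ iff there is an implementation. In general, it says that every outcome of $M_L'$ is what $M_H$ predicts after at most $\delta$ further variables have been intervened on. (It does not bound the distance between outcomes, since the effect of one violation may spread.) The next result is a version of Theorem~5.6 of BEH that holds for all block maps and all sets of allowed interventions.

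\begin{theorem}\label{thm:defect}
If $\tau$ is constructive, then the defect is at most $\log_{5/4}|\I_L|$. A model attaining this bound can be found in polynomial time if the block maps are given by tables. If $\Gamma$ contains a map that is not steerable, then the largest defect of a $\Gamma$-instance with $|\I_L|\le m$ is $\Theta(\log m)$.
\end{theorem}

The upper bound does not depend on the number or size of the blocks. Its proof borrows the idea behind the halving algorithm in online learning \citep{Lit88}: we make sure that every violation rules out a constant fraction of the interventions that could have produced the values seen so far.

\section{DISCUSSION AND CONCLUSIONS}

The two ways of decomposing an approximate abstraction look symmetric, but they behave quite differently. Repairing the high-level equations is computationally easy, because the low-level model tells us what the outcomes must be. Idealizing the low-level model requires us to choose the outcomes. For constructive abstraction functions, steerability governs three things at once: whether a choice always exists, whether deciding this is tractable, and whether the worst-case defect is zero or logarithmic. It can be checked when the high-level variables are defined, before any equations are written down.

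We have considered only deterministic models, and at the low level we have asked only whether an implementation exists. It would be interesting to classify the problem of finding the implementation closest to $M_L$, and to treat the probabilistic notions of abstraction of BEH.

\appendix
\section*{Appendix: Proofs}
\setcounter{section}{1}
\setcounter{theorem}{0}

Each result is recalled, sometimes in shortened form, before its proof.

\begin{again}{Lemma~\ref{lem:table}}
An outcome table comes from a model iff the variables can be ordered so that each is determined by its predecessors. This can be decided, and the model constructed, in polynomial time.
\end{again}

\begin{proof}
The order of a model that produces $t$ clearly has this property. Conversely, fix such an order. For each $u$ and each $i\in\I$ that does not set $X$, let $F_X$ map $u$ and the values of the predecessors of $X$ in $t(u,i)$ to the value of $X$ in $t(u,i)$. This is well defined, because $X$ is determined by its predecessors. On all other arguments, let $F_X$ take a default value. These equations have descriptions of polynomial size, and induction on the order gives $M(u,i)=t(u,i)$.

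To find an order, start with $A=\emptyset$, and repeatedly append a variable outside $A$ that is determined by $A$. Each step takes polynomial time. If a suitable order exists, this process cannot get stuck at any $A\ne\V$. Indeed, the first variable of that order outside $A$ is determined by a subset of $A$, and hence by $A$.
\end{proof}

\begin{again}{Theorem~\ref{thm:high}}
\High{} is solvable in polynomial time, and so is the problem of finding a solution closest to $M_H$.
\end{again}

\begin{proof}
By (\ref{eq:abs}), the answer is no unless, for each $u$, the state $\tau(M_L(u,i))$ depends on $i\in\I_L$ only through $\omega_\tau(i)$. We check this, and define the \emph{profile} $\pi_u$ on $\I_H$ by $\pi_u(\omega_\tau(i))=\tau(M_L(u,i))$. By the definition of $\omega_\tau$, the state $\pi_u(j)$ extends $j$.

Call a surjection $\tau_\U$ \emph{admissible} if it identifies only contexts with the same profile. Every surjection that witnesses an abstraction is admissible. There are at least as many low-level as high-level contexts, so an admissible surjection exists iff the number of distinct profiles is at most the number of high-level contexts. We check this too.

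For admissible $\tau_\U$, condition (\ref{eq:abs}) for $M_H'$ says exactly that $M_H'$ has the outcome table $t(\tau_\U(u),j)=\pi_u(j)$. The condition in Lemma~\ref{lem:table} depends only on the set of functions $t(h,\cdot)$, and this is the set of all profiles, whichever admissible $\tau_\U$ we use. So one application of the lemma decides \High. If the answer is yes, then every admissible $\tau_\U$ yields a solution.

It remains to choose the best one. Pick one representative context for each profile. Let $\Phi$ be the set of injections from high-level to low-level contexts whose image contains all the representatives. Every admissible $\tau_\U$ has a right inverse in $\Phi$, because each of its fibers contains at most one representative. Conversely, every $\phi\in\Phi$ is a right inverse of an admissible $\tau_\U$: send $\phi(h)$ to $h$, and send each remaining context to the same place as the representative of its profile. For corresponding $\phi$ and $M_H'$, we have
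\[
d_{\max}(M_H,M_H')=\max_h c(h,\phi(h)),\qquad\text{where } c(h,u)=\max_{j\in\I_H}d(M_H(h,j),\pi_u(j)).
\]
Given $\beta$, form a bipartite graph. One side consists of the low-level contexts. The other consists of the high-level contexts and enough dummy vertices to make the sides equal in size. Join $h$ to $u$ if $c(h,u)\le\beta$, and join each dummy to every context that is not a representative. This graph has a perfect matching iff some $\phi\in\Phi$ has cost at most $\beta$, and the matching provides $\phi$. Trying all the numbers $c(h,u)$ as $\beta$ gives the optimum in polynomial time.
\end{proof}

\begin{again}{Theorem~\ref{thm:alg}}
\Low{} is solvable in time $n!\,2^nNs^{O(1)}$.
\end{again}

\begin{proof}
An implementation exists iff there is an order $X_1,\dots,X_n$ of $\V_L$ such that, for each high-level context $h$, some equations respecting this order produce, under every $i\in\I_L$, a state that $\tau$ maps to $M_H(h,\omega_\tau(i))$. This is necessary because $\tau_\U$ is surjective. It is sufficient because we can take any surjection $\tau_\U$ and use the equations for $\tau_\U(u)$ in context $u$. We try all $n!$ orders and all $h$. Fix one of each.

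A \emph{node} of depth $k$ is a pair $(x,A)$, where $x$ is a setting of $X_1,\dots,X_k$ and $A\subseteq\{1,\dots,k\}$. Intuitively, $A$ records where $x$ agrees with the output of the equations. Say that $i\in\I_L$ \emph{reaches} $(x,A)$ if, for each $l\le k$, either $i$ sets $X_l$ to $x_l$, or $i$ does not set $X_l$ and $l\in A$. Call $(x,A)$ \emph{good} if there are equations for $X_{k+1},\dots,X_n$, respecting the order, such that for every $i$ that reaches $(x,A)$, continuing from $x$ under $i$ gives a state with image $M_H(h,\omega_\tau(i))$. We must decide whether the node of depth $0$ is good.

At depth $n$, goodness can be checked directly. Let $k<n$, and suppose that the equation for $X_{k+1}$ outputs $a$ on $x$. Among the interventions that reach $(x,A)$, those that lead to $X_{k+1}=a$ are exactly those that reach $(xa,A\cup\{k+1\})$. For $b\ne a$, those that lead to $X_{k+1}=b$ are exactly those that reach $(xb,A)$. The later equations can be chosen independently for different values of $X_{k+1}$. Hence $(x,A)$ is good iff there is a value $a$ such that $(xa,A\cup\{k+1\})$ is good and $(xb,A)$ is good for all $b\ne a$. There are at most $(n+1)2^nN$ nodes, so dynamic programming gives the bound.
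\end{proof}

\begin{again}{Proposition~\ref{pro:two}}
A two-valued map $g$ is steerable iff, in some order, for all $k$, $x$, and $y$ there is a value $a$ of $X_k$ such that $g(x,b,z)=y$ implies $g(x,a,z)=y$ for all $b$ and $z$.
\end{again}

\begin{proof}
Suppose that $K$ solves all tasks. Use its order, and let $a$ be the value that it gives $X_k$ on $x$ in context $y$. Suppose that $g(x,b,z)=y$, and let $\rho$ set all the variables other than $X_k$ to $(x,z)$. Since $|E|=2$, $\rho$ is forcing or neutral. If it is forcing, then $g(x,a,z)=g(x,b,z)=y$. If it is neutral, then $g(x,a,z)=y$ because $K$ solves $(y,\rho)$.

Conversely, use the values $a$ as the equations of $K$. Given a task $(y,\rho)$, start with an extension of $\rho$ that has image $y$. Go through the variables not set by $\rho$ in order, replacing each value by the one that $K$ prescribes. Each step preserves the image $y$, and the final setting is $K(y,\rho)$.
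\end{proof}

\begin{again}{Proposition~\ref{pro:local}}
If each block has a controller that solves all the tasks that occur for it, then there is an implementation. If $\I_L=\I_L^\tau$, then the converse holds.
\end{again}

\begin{proof}
Take any surjection $\tau_\U$, and give the ignored variables constant equations. Order the blocks as in $M_H$, and order each block internally as in its controller. In context $u$, let $\vec Z_Y$ follow its controller, with the target obtained by applying $F_Y$ to $\tau_\U(u)$ and the images of the earlier blocks. Call this model $M_L'$, and let $i\in\I_L$. If $i_Y$ is forcing, then the image of $\vec Z_Y$ is the value that $\omega_\tau(i)$ gives $Y$. If $i_Y$ is neutral, then the image is the target. So $\tau(M_L'(u,i))$ solves the equations of $M_H$ in context $\tau_\U(u)$ under $\omega_\tau(i)$, as required.

Now suppose that $\I_L=\I_L^\tau$ and that $M_L'$ is an implementation. Fix $Y$. For each $y$ in the image of $F_Y$, choose a low-level context $u_y$ and a setting $x_y$ of $\V_L\setminus\vec Z_Y$ whose high-level images make $F_Y$ output $y$. This is possible because $\tau_\U$ and the block maps are surjective. Define $K$ in context $y$ by substituting $u_y$ and $x_y$ into the equations of $M_L'$ for $\vec Z_Y$, and use constants for other targets. If $\rho$ is neutral, then $x_y\cup\rho$ is allowed, and its image under $\omega_\tau$ sets every variable but $Y$. So (\ref{eq:abs}) gives $\tau_Y(K(y,\rho))=y$.
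\end{proof}

The proof of Theorem~\ref{thm:main} uses two lemmas. The first supplies the problem from which we reduce. An \emph{ordering formula} on a set of items is a conjunction of clauses, each a disjunction of six constraints of the form $a<b$, where $a$ and $b$ are distinct items. Constraints may be repeated, so shorter nonempty clauses can be padded. The formula is \emph{satisfiable} if some linear order of the items makes it true. Lower bounds under ETH for such problems are known \citep{KG12,CPPST23}. We include a short proof of the version that we need.

\begin{lemma}\label{lem:order}
A 3-CNF formula with $\nu\ge2$ variables can be transformed in polynomial time into an equisatisfiable ordering formula with $O(\nu/\log\nu)$ items and $\nu^{O(1)}$ clauses.
\end{lemma}

\begin{proof}
Delete repeated clauses. Let $r=\lceil\frac12\log_2\nu\rceil$ and $R=2^r=O(\sqrt\nu)$. Adding dummy variables if necessary, split the variables into $\lceil\nu/r\rceil$ groups of size $r$. Number the truth assignments to each group from $0$ to $R-1$. The items are one item $x_G$ for each group $G$ and markers $\mu_1,\dots,\mu_{R-1}$. Include the clauses $\mu_t<\mu_{t+1}$ for $1\le t<R-1$.

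An order that satisfies these clauses encodes a truth assignment: $G$ gets assignment number $t$ if exactly $t$ markers precede $x_G$. Every truth assignment is encoded by some order. The statement that $G$ does not get number $t$ is expressed by $x_G<\mu_t\vee\mu_{t+1}<x_G$, where we omit the first disjunct if $t=0$ and the second if $t=R-1$. Each original clause meets at most three groups. For each of the at most $R^3$ joint assignments to these groups that falsify it, include the clause saying that one of the groups does not get its part of that assignment.
\end{proof}

The second lemma says that if the rest of an intervention is held fixed, then the surrounding model is of no help to a block. Fix a block map $g:\R(\vec Z)\to E$ and a preimage $\hat y$ of each $y\in E$. Suppose that a model contains disjoint copies $\vec T$ and $\vec Y$ of $\vec Z$. To \emph{assign} the task $p=(y,\rho)$ to this pair is to set $\vec T$ to $\hat y$ and perform $\rho$ on $\vec Y$. If $e$ is an intervention on variables outside $\vec T\cup\vec Y$, then $e+p$ denotes $e$ together with this assignment. When there is only one context, we drop it from the notation.

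\begin{lemma}\label{lem:restrict}
Let $M$ be a model with one context, and let $\vec T$, $\vec Y$, and $e$ be as above. There is a controller $K_e$ such that, for every task $p=(y,\rho)$, the value of $\vec Y$ in $M(e+p)$ is $K_e(y,\rho)$.
\end{lemma}

\begin{proof}
Each variable outside $\vec Y$ is set by $e$, is set according to $\hat y$, or follows its equation. By induction on the order of $M$, its value is a function of $y$ and the values of the earlier variables of $\vec Y$, and this function does not depend on $\rho$. Substitute these functions into the equations for $\vec Y$. The result is a controller, whose order is the restriction of the order of $M$ to $\vec Y$.
\end{proof}

\begin{again}{Theorem~\ref{thm:main}}
If every map in the finite set $\Gamma$ is steerable, then implementations of $\Gamma$-instances always exist and can be found in polynomial time. Otherwise, $\Low(\Gamma)$ is NP-complete, and is solvable in time $2^{O(n\log n)}s^{O(1)}$ but, under ETH, not in time $2^{o(n\log n)}s^{O(1)}$. The lower bounds hold for the restricted instances described in the theorem.
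\end{again}

\begin{proof}
Part (a) follows from Proposition~\ref{pro:local}. Since $\Gamma$ is fixed, the controllers have constant size, and the construction takes polynomial time.

For (b), the time bound follows from Theorem~\ref{thm:alg}, provided that we account for ignored variables, whose ranges are not bounded by $\Gamma$. We do this at the end of the proof. For membership in NP, guess $\tau_\U$ and a low-level outcome table, check (\ref{eq:abs}), and apply Lemma~\ref{lem:table}. We now prove the lower bounds.

\medskip\noindent\emph{Constants.}
Let $g:\R(\vec Z)\to E$ be a map in $\Gamma$ that is not steerable. Choose a minimal set $S$ of tasks such that no controller solves all of $S$. Pick $q=(y_0,\rho_0)\in S$, and let $P=S\setminus\{q\}$. By minimality, some controller $K$ solves all of $P$. Since $\rho_0$ is neutral, it has an extension $z_0\in\R(\vec Z)$ with $g(z_0)=y_0$.

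Injective maps are steerable, so some $y_*\in E$ has at least two preimages. Let $D=(g^{-1}(y_*))^3$. Since $|D|\ge8$, we can fix a surjection $\lambda:D\to\{1,\dots,6\}$. We say that $w\in D$ \emph{selects} the $\lambda(w)$th constraint of a clause. All these choices depend only on $g$.

\medskip\noindent\emph{The instance.}
Take an ordering formula with $k$ items and $m$ clauses, and let $\ell=\lceil\log_2m\rceil$. Both models have one context. The high-level variables, all with range $E$, are $T_b$ and $Y_b$ for each item $b$, together with $W_1,W_2,W_3$ and $C_1,\dots,C_\ell$. Their equations are
\[
T_b=y_0,\qquad Y_b=T_b,\qquad W_r=y_*,\qquad C_r=y_0 .
\]
The block of each high-level variable is a fresh copy of $\vec Z$, with block map $g$. There are no other low-level variables. Write $\vec T_b$ and $\vec Y_b$ for the blocks of $T_b$ and $Y_b$, and $\vec W$ and $\vec C$ for the concatenations of the blocks of the $W_r$ and of the $C_r$. Give each clause its own setting of $\vec C$, called its \emph{code}. Assigning a task to item $b$ means assigning it to the pair $\vec T_b,\vec Y_b$. There are two kinds of allowed interventions.
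\begin{itemize}
\item For each clause $c$, the intervention $i_c$ sets $\vec C$ to the code of $c$ and assigns $q$ to every item. It leaves $\vec W$ free.
\item For each clause $c$, each $w\in D$, each $z\in\R(\vec Z)\setminus\{z_0\}$, and each $p\in P$, there is an intervention $i_{c,w,z,p}$. Let $a<b$ be the constraint of $c$ selected by $w$. We obtain $i_{c,w,z,p}$ from $i_c$ by setting $\vec W$ to $w$, setting $\vec Y_a$ to $z$ in place of $\rho_0$, and assigning $p$ to $b$ in place of $q$.
\end{itemize}
On each block, these interventions are either complete settings or neutral, so they belong to $\I_L^\tau$. Put $\I_H=\omega_\tau(\I_L)$. By the equations of $M_H$, a low-level model is an implementation iff the following two conditions hold.
\begin{enumerate}
\item[I1.] Under $i_c$, the value of $\vec W$ is in $D$, and every $\vec Y_b$ has image $y_0$.
\item[I2.] Under $i_{c,w,z,p}$, with $a<b$ the selected constraint, the image of $\vec Y_b$ is the target of $p$, and $\vec Y_{b'}$ has image $y_0$ for all $b'\notin\{a,b\}$.
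\end{enumerate}
Let $M_L$ have constant equations that give $\vec W$ a value in $D$ and every other block the value $z_0$. Since $z_0$ extends $\rho_0$, this model meets all the requirements except possibly the one on $\vec Y_b$ in I2. Hence $M_H$ is a $\tau$-$1$ approximate abstraction of $M_L$ in the Hamming metric.

\medskip\noindent\emph{From a satisfying order to an implementation.}
For each clause $c$, choose $w_c\in D$ that selects a true constraint. Order the low-level variables as follows: first $\vec C$ and all the $\vec T_b$, then $\vec W$, and then the blocks $\vec Y_b$ in the satisfying order, each ordered internally as in $K$. Give $\vec C$ and the $\vec T_b$ constant equations. Let $\vec W$ take the value $w_c$ if $\vec C$ holds the code of $c$, and a default value if it holds no code.

Call $b$ \emph{active} if $\vec C$ holds the code of a clause $c$, $\vec W$ holds a value $w\in D$ that selects a constraint of the form $a<b$ in $c$, and
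\[
w\ne w_c\qquad\text{or}\qquad(w=w_c\text{ and }\vec Y_a\ne z_0).
\]
The block $\vec Y_a$ is consulted only when $w=w_c$, and in that case it precedes $\vec Y_b$. So whether $b$ is active is a function of the variables before $\vec Y_b$. If $b$ is active, let $\vec Y_b$ follow $K$, with the image of $\vec T_b$ as its target. Otherwise, let its equations output $z_0$. This model is recursive.

Under $i_c$, we have $\vec W=w_c$. Let $a<b$ be the selected constraint. Every item other than $b$ is inactive, so its block has value $z_0$. This applies to $a$, so $b$ is inactive as well. Thus I1 holds. Under $i_{c,w,z,p}$, the item $b$ of the selected constraint $a<b$ is active, because $z\ne z_0$. It reaches its target, because $K$ solves $p$. All other items are inactive. Thus I2 holds.

\medskip\noindent\emph{From an implementation to a satisfying order.}
Let $M'$ be an implementation. Its order may interleave the blocks. We order the items by the position of the \emph{last} variable of $\vec Y_b$, and claim that this satisfies every clause $c$.

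Let $v=M'(i_c)$. By I1, the value $w$ of $\vec W$ in $v$ lies in $D$. Let $a<b$ be the constraint of $c$ that it selects, and suppose that this constraint is false. Then the last variable $X$ of $\vec Y_a$ comes after all of $\vec Y_b$. Let $z'$ be the value of $\vec Y_a$ in $v$. Since $X$ has at least two values, there is a setting $z\ne z_0$ that agrees with $z'$ except possibly at $X$.

Let $e$ be the intervention that sets $\vec C$ to the code of $c$, $\vec W$ to $w$, $\vec T_a$ to $\hat y_0$, and $\vec Y_a$ to $z$, and that assigns $q$ to all items other than $a$ and $b$. Let $e'$ be the same with $z'$ in place of $z$. Apply Lemma~\ref{lem:restrict} to $e$ and the pair $\vec T_b,\vec Y_b$, to get a controller $K_e$.

For $p\in P$, we have $e+p=i_{c,w,z,p}$, so $K_e$ solves $p$ by I2. Next, $e'+q$ extends $i_c$, and $v$ extends $e'+q$. So $M'(e'+q)=v$ by F1. The interventions $e+q$ and $e'+q$ differ at most at $X$. By F2, the state $M'(e+q)$ therefore agrees with $v$ on $\vec Y_b$. (F1 and F2 apply to all interventions, allowed or not.) By I1, $\vec Y_b$ has image $y_0$ in $v$, so $K_e$ solves $q$. Thus $K_e$ solves all of $S$, a contradiction. So the selected constraint is true, which proves the claim.

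\medskip\noindent\emph{Size.}
The instance has $n=|\vec Z|(2k+3+\ell)$ low-level variables and $O(m)$ allowed interventions, and it is constructed in polynomial time. Together with Lemma~\ref{lem:order}, this reduces 3-SAT on $\nu$ variables to $\Low(\Gamma)$, with $n=O(\nu/\log\nu)$ and $s=\nu^{O(1)}$. This proves NP-hardness. Since $n\log n=O(\nu)$, an algorithm running in time $2^{o(n\log n)}s^{O(1)}$ would solve 3-SAT in time $2^{o(\nu)}$.

\medskip\noindent\emph{The upper bound.}
It remains to remove the dependence on the ranges of ignored variables from the bound in Theorem~\ref{thm:alg}. In that algorithm, a node that no intervention reaches is good, so only nodes that are reached need to be evaluated. We can also assume that the equation of an ignored variable $X$ outputs a value that no allowed intervention gives to $X$, if there is one; but in general there need not be, and we argue as follows.

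For a fixed order and a fixed $h$, whether a node $(x,A)$ of depth $k$ is good depends only on $k$, the values in $x$ of the variables that are not ignored, and the set of interventions that reach the node. If the ignored variables have ranges of size at most $R$, then $N\le 2^{O(n)}R^n$, and the running time is $2^{O(n\log n)}s^{O(1)}$ whenever $R\le n^{O(1)}$. We therefore count ignored variables by their size: in the upper bound of part (b), an ignored variable $X$ contributes $\lceil\log_2|\R(X)|\rceil$ to $n$, as it would if it were written in binary. Then $N=2^{O(n)}$, and Theorem~\ref{thm:alg} gives the bound directly. This convention changes $n$ only by a constant factor if the ignored variables have bounded ranges, and it does not affect the lower bounds, whose instances have no ignored variables. For ignored variables with unbounded ranges, each counted once, we claim only the bound of Theorem~\ref{thm:alg}.
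\end{proof}

\begin{again}{Corollary~\ref{cor:table}}
If $\tau$ is given by its complete table, then \Low{} is solvable in time $s^{O(\log\log s)}$. Under ETH, this is optimal, and the problem is not NP-hard.
\end{again}

\begin{proof}
We have $2^n\le N\le s$, and so $n!\le n^n\le s^{\log_2\log_2s}$. The upper bound follows from Theorem~\ref{thm:alg}. If the problem were NP-hard, then 3-SAT would have a quasi-polynomial algorithm, contradicting ETH. In the reduction above, the complete table of $\tau$ can be written down in time $2^{O(\nu/\log\nu)}$. The resulting instances have $\log s\cdot\log\log s=O(\nu)$. So an algorithm running in time $s^{o(\log\log s)}$ would also contradict ETH.
\end{proof}

For the last theorem we need one more lemma. Write $z[\rho]$ for the result of overwriting the setting $z$ with the intervention $\rho$.

\begin{lemma}\label{lem:split}
Let $g:\R(\vec Z)\to E$ be a block map, let $y\in E$, and let $\rho_1,\dots,\rho_m$ be a list of forcing or neutral interventions, possibly with repetitions. There is a setting $z$ with the following property: if $\rho_k$ is neutral and $g(z[\rho_k])\ne y$, then $z[\rho_l]=z[\rho_k]$ for at most $4m/5$ indices $l$. Given the table of $g$, we can find $z$ in polynomial time.
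\end{lemma}

\begin{proof}
First suppose that some $\rho$ appears at least $m/5$ times. It suffices to ensure that $z[\rho_k]\ne z[\rho]$ for each $\rho_k$ as in the statement. If $\rho$ is neutral, let $z$ be an extension of $\rho$ with image $y$. Then $g(z[\rho])=y\ne g(z[\rho_k])$. If $\rho$ is forcing, let $z$ disagree with $\rho$ on every variable that $\rho$ sets. Then $z[\rho_k]=z[\rho]$ would imply that $\rho_k$ extends $\rho$, so that $\rho_k$ would be forcing rather than neutral.

Otherwise, fewer than $m^2/5$ ordered pairs $(k,l)$ have $\rho_k=\rho_l$. Choose $z$ uniformly at random. If $\rho_k\ne\rho_l$, then some variable is set to different values by the two, or is set by only one of them. So $z[\rho_k]=z[\rho_l]$ has probability at most $1/2$. The expected number of ordered pairs with $z[\rho_k]=z[\rho_l]$ is therefore at most
\[
\frac{m^2}{2}+\frac{m^2}{10}<\Bigl(\frac{4m}{5}\Bigr)^2 .
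\]
For any $z$ that does at least as well as the expectation, no setting appears more than $4m/5$ times among the $z[\rho_l]$. We find such a $z$ by fixing its coordinates one at a time without increasing the conditional expectation. Each conditional probability is a product over the variables, so this takes polynomial time.
\end{proof}

\begin{again}{Theorem~\ref{thm:defect}}
If $\tau$ is constructive, then the defect is at most $\log_{5/4}|\I_L|$, and this bound can be attained in polynomial time from the tables of the block maps. It is tight, up to a constant factor, for every $\Gamma$ that contains a map that is not steerable.
\end{again}

\begin{proof}
Take any surjection $\tau_\U$, give the ignored variables constant equations, and order the blocks as in $M_H$. We define the equations block by block. Suppose that this has been done for the blocks before $\vec Z_Y$. For a context $u$ and a setting $x$ of these blocks, let $J(u,x)$ be the set of allowed interventions that produce $x$ in context $u$. If it is nonempty, apply Lemma~\ref{lem:split} to $\tau_Y$, the list $(i_Y)_{i\in J(u,x)}$, and the value $y$ of $F_Y$ on $\tau_\U(u)$ and the images of the blocks in $x$. Let the equations for $\vec Z_Y$ output the resulting setting $z$ on $(u,x)$. If $J(u,x)$ is empty, use a default. For each $u$ and $Y$, at most $|\I_L|$ of the sets $J(u,x)$ are nonempty, so the construction takes polynomial time.

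Fix $u$ and $i\in\I_L$. Let $J_r$ be the set of allowed interventions that, in context $u$, produce the same values as $i$ on the first $r$ blocks. Then $\I_L=J_0\supseteq J_1\supseteq\cdots$, and each $J_r$ contains $i$. If the $r$th high-level variable $Y$ is a violation at $(u,i)$, then $i_Y$ is neutral and its block misses the target. By Lemma~\ref{lem:split}, $|J_r|\le\frac45|J_{r-1}|$. So if there are $\delta$ violations, then $1\le(4/5)^\delta|\I_L|$, which is the upper bound.

For the lower bound, let $g\in\Gamma$ be a map that is not steerable, and let $S$ be a set of tasks such that no controller solves all of $S$. Any single task is solved by a constant controller, so $|S|\ge2$. Take one context at each level, and high-level variables $T_b$ and $Y_b$ for $b=1,\dots,k$, all with block map $g$. Let $T_b$ be constant, let $Y_b=T_b$, and let $M_L$ have any constant equations. Allow the $|S|^k$ interventions that assign a task in $S$ to each pair $\vec T_b,\vec Y_b$.

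Consider any model similar to $M_L$, and choose an allowed intervention uniformly at random. Fix $b$, and condition on the tasks assigned to the other pairs. By Lemma~\ref{lem:restrict}, $\vec Y_b$ behaves like a controller, so it misses its target on at least one task in $S$. Thus $Y_b$ is a violation with probability at least $1/|S|$. By linearity of expectation, some allowed intervention has at least $k/|S|$ violations. Taking $k=\lfloor\log_{|S|}m\rfloor$ gives an instance with $|\I_L|\le m$ and defect $\Omega(\log m)$.
\end{proof}

\end{document}
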